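\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Adj}{\mathcal{A}}
\newcommand{\Meas}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title[Strong Stationarity for the Bilevel Kantorovich Problem]{Strong Stationarity for the Bilevel Kantorovich Problem with General Costs}
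\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper derives first-order optimality conditions for problems in which the first marginal of a Kantorovich problem is the control and the optimal plan is the state. The usual stationarity conditions for complementarity constraints hold at every feasible point of such a problem. The known substitutes rely on the convexity of the set of Kantorovich potentials, which is a restrictive condition on the cost. We consider an arbitrary smooth, uniformly twisted cost and a second marginal with a bounded density of bounded variation. We prove that every local minimizer of a smooth objective admits a multiplier: a finite measure on the contact set that solves an adjoint equation, has a sign on the biactive set, and is balanced by martingales along the fibers of the transport map. No further constraint qualification, curvature condition, or continuity of the map is required. Conversely, the system excludes first-order descent under uniformly small perturbations of the map, and it characterizes global minimizers in the convex case. As an application, the sweeping conditions of Rochet and Chon\'e for multidimensional screening are extended from bilinear to general preferences.
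\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega_1\subset\R^{d_1}$ and $\Omega_2\subset\R^{d_2}$ be compact and let $c$ be a continuous cost on $\Omega:=\Omega_1\times\Omega_2$. For probability measures $\mu_i\in\Prob(\Omega_i)$, the Kantorovich problem is
\begin{equation}\tag{KP}\label{KP}
\min\Big\{\int_\Omega c\dd\pi:\ \pi\in\Prob(\Omega),\ {P_1}_\#\pi=\mu_1,\ {P_2}_\#\pi=\mu_2\Big\},
\end{equation}
where $P_1,P_2$ are the coordinate projections. We keep $c$ and $\mu_2$ fixed and choose the first marginal so as to optimize the resulting plan:
\begin{equation}\tag{BK}\label{BK}
\left\{\quad
\begin{aligned}
\min_{\pi,\mu_1}\quad&\JJ(\pi,\mu_1)\\
\text{s.t.}\quad&\mu_1\in\Prob(\Omega_1),\quad \pi\text{ solves \eqref{KP}}.
\end{aligned}\right.
\end{equation}
Hillbrecht and Meyer \cite{HM} proved that \eqref{BK} has solutions. Hillbrecht, Manns, and Meyer \cite{HMM} showed that global minimizers of a quadratic regularization converge to global minimizers of \eqref{BK}, under hypotheses that make the lower-level solution unique. The finite-dimensional problem is studied in \cite{H}. When the plan enters $\JJ$ only through its transport cost, the two levels merge into one, and optimality conditions for a problem of this kind are given in \cite{MW}.

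For a general objective, there are two natural routes to optimality conditions, and both meet an obstacle. The first is to write \eqref{BK} as a problem with complementarity constraints and to look for strong stationarity in the sense of \cite{MP,SS}. Transcribed literally, these conditions hold at \emph{every} feasible point, see Remark~\ref{rem:void}.

The second route is to optimize over the Kantorovich potential. For $c(x,y)=-x\cdot y$, this is a variational problem over a cone of convex functions. Rochet and Chon\'e \cite{RC} met this problem in the theory of multidimensional screening and characterized its solution by a \emph{sweeping condition}. Related multiplier and duality results are found in \cite{Lio,CLR,MZ}. For other costs, existence was proved by Carlier \cite{Car}. However, Figalli, Kim, and McCann \cite{FKM} showed that the set of potentials is convex only if $c$ has non-negative cross-curvature. This is stronger than the weak Ma--Trudinger--Wang condition and, in dimension at least two, excludes $|x-y|^\beta$ for all $\beta>1$, $\beta\neq2$. Without the latter condition, the constraint on the potential is nonlocal, and potentials with kinks need not even be limits of differentiable ones \cite{Loe}. This leaves the following questions:
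\begin{itemize}
\item Do local minimizers of \eqref{BK} admit multipliers when neither convexity nor regularity is available?
\item Are the resulting conditions strong enough to exclude descent?
\item What do they say about the optimal marginal and the optimal map?
\end{itemize}

We answer these questions for all smooth, uniformly twisted costs. Let $\mu_2$ have the density $f$. A feasible plan is induced by a map $T$ that transports $\mu_2$ to $\mu_1$, and it is supported in the contact set $\Gamma$ of its potentials. If $g$ is the derivative of the objective, the \emph{adjoint field} $a$ is obtained by solving $(D_x\nabla_yc)^\top a=\nabla_xg$ pointwise. Our main result, Theorem~\ref{thm:main}, provides for every local minimizer $\bar\pi$ a finite signed measure $\Sigma$ on $\Gamma$ such that
\[
{P_2}_\#\Sigma=-\Div\big(f\,a(T,\cdot)\big),\qquad \Sigma\le0\ \text{ on }\Gamma\setminus\supp\bar\pi .
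\]
In addition, the negative part of $\Sigma$ arises from its positive part by a random displacement $(x,y)\mapsto(x,y')$ that preserves the mean of $\nabla_xc$, up to a normal vector if $x\in\partial\Omega_1$. The measure $\Sigma$ is explicit, except for the way it is distributed over ties at discontinuities of $T$. To our knowledge, no such multiplier rule was known for general costs without regularity assumptions on the minimizer, even within the class considered in \cite{FKM}.

The proof does not linearize the constraint. We split every source point into finitely many nearby points and assign a new value of the potential to each of them. The resulting plans are feasible for any cost. The main work is to differentiate them when $T$ is only of bounded variation. Changing the potential without splitting is the perturbation method of optimal taxation, which is usually carried out under regularity assumptions on the response, see \cite{GTW} and, for responses that jump, \cite{BD}. The contribution of the discontinuities of $T$ resembles the shift derivatives of shocks in \cite{Ulb}. The use of balayage to express optimality is due to \cite{RC}. Singular second marginals and non-smooth objectives, such as the total variation tracking in \cite{HMM}, are not covered by our analysis.

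Section~\ref{sec:prelim} describes the structure of feasible plans and recalls a theorem on balayage. We construct and differentiate the variations in Section~\ref{sec:var}, prove the multiplier rule in Section~\ref{sec:main}, and establish its converse in Section~\ref{sec:suff}. Section~\ref{sec:appl} contains applications to marginal identification and to screening.

\subsection{Notation and Standing Assumptions}

We write $B(y,r)$ for an open ball and $\Meas(Z)$ for the finite signed Borel measures on $Z$. The subscripts $+$ and $-$ denote positive and negative parts, whereas superscripts $\pm$ refer to the two sides of a hypersurface. The letter $C$ denotes a generic constant.

\subsubsection*{Domains}
Points of $\Omega_1$ are called $x$ and points of $\R^{d_2}$ are called $y$. The set $\Omega_1$ is convex and has non-empty interior. Its outer normal cone at $x$ is $\NN(x)$. The constraint on the distance of $\supp\mu_1$ from $\partial\Omega_1$ used in \cite{HMM} amounts to replacing $\Omega_1$ by a smaller convex set. On $\R^{d_2}$, we denote the Lebesgue measure by $\lambda$ and the $(d_2-1)$-dimensional Hausdorff measure by $\HH$.

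\subsubsection*{Marginals}
We assume that $\mu_2=f\lambda$ with $f\in BV(\R^{d_2})\cap L^\infty(\R^{d_2})$ and that $Y:=\supp\mu_2$ lies in $\interior\Omega_2$. The density may jump or vanish, and $Y$ need not be convex or connected.

\subsubsection*{Cost Function}
The cost is $C^3$ near $\Omega$, and we extend it to a compactly supported $C^3$ function on $\R^{d_1}\times\R^{d_2}$. We set $p:=\nabla_xc$ and $q:=\nabla_yc$ and assume the uniform twist condition
\begin{equation}\label{twist}
|q(x,y)-q(x',y)|\ge\kappa|x-x'|\qquad\forall\,x,x'\in\Omega_1,\ y\in\Omega_2,
\end{equation}
with some $\kappa>0$. This allows $d_1<d_2$. It holds for every $C^3$ function of $x-y$ with positive definite Hessian, and for $|x-y|^\beta$, $\beta>1$, on disjoint domains.

\subsubsection*{Bilevel Objective}
We abbreviate $\JJ(\pi):=\JJ(\pi,{P_1}_\#\pi)$. Local minimality refers to the weak-$\ast$ topology on $\Prob(\Omega)$, which is metrized by the Wasserstein distance $W_1$. At the plan $\bar\pi$ under consideration, we assume that there is $g\in C^{1,1}_{\mathrm{loc}}(\R^{d_1}\times\R^{d_2})$ with
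\begin{equation}\label{diff}
\JJ(\pi)=\JJ(\bar\pi)+\int_\Omega g\dd(\pi-\bar\pi)+o\big(W_1(\pi,\bar\pi)\big),\qquad \pi\in\Prob(\Omega).
\end{equation}
Examples are $C^1$ functions of finitely many smooth moments of $\pi$ and squared discrepancies with a smooth kernel. We fix a Lipschitz field $a\colon\Omega\to\R^{d_2}$ satisfying
\begin{equation}\label{grad}
(D_xq)^\top a=\nabla_xg\quad\text{in }\Omega .
\end{equation}
By \eqref{twist}, one may take $a=D_xq\,(D_xq^\top D_xq)^{-1}\nabla_xg$. The associated excess function is
\[
E(x,x',y):=g(x',y)-g(x,y)-a(x,y)\cdot\big(q(x',y)-q(x,y)\big).
\]
Taylor's formula and \eqref{grad} give
\begin{equation}\label{excess}
|E(x,x',y)|\le C|x-x'|^2\qquad\forall\,x,x'\in\Omega_1,\ y\in\Omega_2.
\end{equation}

\section{Preliminaries and Known Results}\label{sec:prelim}

By Kantorov duality \cite[Theorem~5.10]{Vil}, a plan $\bar\pi$ with second marginal $\mu_2$ is feasible for \eqref{BK} if and only if it has \emph{potentials}. These are functions $u\in C(\Omega_1)$ and $v\in C(Y)$ with $u(x)+v(y)\le c(x,y)$, where equality holds on $\supp\bar\pi$. We fix a feasible plan $\bar\pi$ and any pair of potentials, and put $\bar\mu_1:={P_1}_\#\bar\pi$ and $A:=\supp\bar\mu_1$. The formula
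\[
v(y)=\min_{x\in A}\,\big[c(x,y)-u(x)\big]
\]
holds on $Y$ and extends $v$ to a Lipschitz function on $\R^{d_2}$. Let $M(y)$ be the set of minimizers and $T(y)\in M(y)$ a Borel selection. The multifunction $M$ has a closed graph. We define
\begin{gather*}
S(x,y):=c(x,y)-u(x)-v(y)\ge0\qquad\text{on }A\times\R^{d_2},\\
\Gamma:=\{(x,y)\in A\times Y: S(x,y)=0\},\qquad \Gamma_x:=\{y:(x,y)\in\Gamma\},\\
N:=\{y\in Y: M(y)\text{ is not a singleton}\}.
\end{gather*}
Note that $\supp\bar\pi\subset\Gamma$. We call $\Gamma\setminus\supp\bar\pi$ the \emph{biactive set}.

Let $\Lambda:=1+\sup\|D^2_{yy}c\|$ and $\psi(y):=\frac\Lambda2|y|^2-v(y)$. Then $\psi-\frac12|\cdot|^2$ is convex, so that
\[
m:=\Delta\psi\ge\lambda
\]
is a locally finite measure.

We use the following standard facts on functions $w\in BV_{\mathrm{loc}}$, see \cite[Chapter~3]{AFP}. The measure $Dw$ vanishes on $\HH$-null sets. On a countably $\HH$-rectifiable set oriented by a unit normal $n$, the one-sided traces $w^\pm$ exist $\HH$-a.e., and the restriction of $Dw$ to this set is $(w^+-w^-)\otimes n\,\HH$. The jump set of $w$ is countably $\HH$-rectifiable, and the direction of the jump is normal to it $\HH$-a.e.

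\begin{lemma}\label{lem:struct}
The following assertions hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\nabla v=q(T,\cdot)$ a.e.\ and $\bar\pi=(T,\id)_\#\mu_2$. Moreover, $T\in BV_{\mathrm{loc}}(\interior\Omega_2)$ with $|DT|\le Cm$.
\item The set $N$ is countably $\HH$-rectifiable. For $\HH$-a.e.\ $y\in N$, the set $q(M(y),y)$ lies on a line parallel to the unit normal $n(y)$ of $N$.
\item At such a point, $s(x):=q(x,y)\cdot n(y)$ satisfies
\begin{equation}\label{sinj}
|s(x)-s(x')|=|q(x,y)-q(x',y)|\ge\kappa|x-x'|\qquad\forall\,x,x'\in M(y).
\end{equation}
Its minimizer $x^+(y)$ and its maximizer $x^-(y)$ on $M(y)$ are the traces of $T$ on the sides $n$ and $-n$. With $\ell:=s(x^-)-s(x^+)$, there holds $m|_N=\ell\,\HH|_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The superdifferential of $v$ at $y$ is the convex hull of $q(M(y),y)$, see \cite[Theorem~3.4.4]{CS}. By \eqref{twist}, $v$ is therefore differentiable at $y\in\Omega_2$ exactly if $M(y)$ is a singleton. This gives the first two claims in (i). Again by \eqref{twist}, $T(y)$ is a Lipschitz function of $(y,\nabla v(y))$. Since $|D^2v|\le Cm$, the rest of (i) follows.

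The superdifferential has dimension at most one outside an $\HH$-null set \cite{AAC}. Suppose that, at $y\in N$, it is a segment with direction $n$. Let $x\in M(y)$, $z\in\R^{d_2}$, and $x_r:=T(y+rz)$. Subtracting $S(x_r,y)\ge S(x,y)$ from $S(x_r,y+rz)\le S(x,y+rz)$ gives
\[
q(x_r,y)\cdot z\le q(x,y)\cdot z+O(r).
\]
Every limit point of $x_r$ as $r\searrow0$ thus minimizes $q(\cdot,y)\cdot z$ on $M(y)$. Hence
\begin{equation}\label{Tblow}
T(y+rz)\to x^\pm(y)\qquad\text{if }\pm z\cdot n>0 .
\end{equation}
Consequently, $y$ is a jump point of $\nabla v$ with direction $n$ and jump $-\ell n$. The facts recalled above yield (ii) and (iii).
\end{proof}

We orient $N$ so that $f^+\ge f^-$. The field $f\,a(T,\cdot)$, extended by zero outside $Y$, belongs to $BV(\R^{d_2})$. Therefore
\[
\sigma:=-\Div\big(f\,a(T,\cdot)\big)
\]
is a finite measure supported in $Y$. Writing $a^\pm:=a(x^\pm(y),y)$, we have
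\begin{equation}\label{sigmaN}
\sigma|_N=-(f^+a^+-f^-a^-)\cdot n\;\HH|_N .
\end{equation}

Suppose that $\tilde\pi=(\tilde T,\id)_\#\mu_2\in\Prob(\Omega)$, where $q(\tilde T,\cdot)=\nabla\tilde v$ a.e.\ for a Lipschitz function $\tilde v$. The definition of $E$ and an integration by parts give
\begin{equation}\label{identity}
\int_\Omega g\dd(\tilde\pi-\bar\pi)=\int_Y(\tilde v-v)\dd\sigma+\int_YE\big(T(y),\tilde T(y),y\big)\dd\mu_2(y).
\end{equation}
By Lemma~\ref{lem:struct}, this applies to every feasible plan $\tilde\pi$.

\begin{remark}\label{rem:void}
Regard $\pi\ge0$ and $c-u-v\ge0$ as a complementary pair. The finite-dimensional notion of strong stationarity then asks for two multipliers. The first is a function $w(y)$ with $g\ge w$ on the contact set and equality $\bar\pi$-a.e. The second is a measure on the contact set with vanishing marginals and a sign on the biactive set. The contact set is a graph over $\mu_2$-a.e.\ $y$. Hence the zero measure, together with the minimum $w(y)$ of $g(\cdot,y)$ over the contact set, meets these requirements at every feasible point. Such conditions only test changes of mass within a fixed contact set, whereas here the contact set has to move.
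\end{remark}

\subsection{Sweeping Measures}

A Lipschitz field $\xi\colon\Omega_1\to\R^{d_1}$ is called \emph{admissible} if $\id+t\xi$ maps $\Omega_1$ into itself for all small $t>0$. Since $\Omega_1$ is convex, these fields form a convex cone. Let $\CC$ be the set of all functions
\begin{equation}\label{defh}
h(x,y)=\min_{1\le k\le k_0}\big[\xi_k(x)\cdot p(x,y)+\alpha_k(x)\big]
\end{equation}
with $k_0\in\mathbb N$, admissible fields $\xi_k$, and Lipschitz functions $\alpha_k\colon\Omega_1\to\R$. Then $\CC$ is a convex cone of bounded Lipschitz functions. It contains the constants and is stable under minima.

\begin{definition}
A measure $\Theta\in\Meas(\Gamma)$ is called \emph{sweeping} if there is a Borel family of probability measures $K_{x,y}\in\Prob(\Gamma_x)$ such that
\begin{subequations}\label{sweep}
\begin{gather}
\Theta_-=\int_\Gamma\delta_x\otimes K_{x,y}\dd\Theta_+(x,y),\label{sweepa}\\
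\int_{\Gamma_x}p(x,y')\dd K_{x,y}(y')-p(x,y)\in\NN(x)\qquad\Theta_+\text{-a.e.}\label{sweepb}
\end{gather}
\end{subequations}
\end{definition}

For $x\in\interior\Omega_1$, \eqref{sweepb} says that $K$ is a martingale kernel in the variable $p(x,\cdot)$. Note that \eqref{sweepa} implies ${P_1}_\#\Theta=0$.

We need the following classical result.

\begin{lemma}[{\cite[Chapter~XI]{Mey}, \cite{Str}}]\label{lem:meyer}
Let $Z$ be a compact metric space. Let $\mathcal S\subset C(Z)$ be a convex cone that contains the constants and is stable under minima. Suppose that $\Theta\in\Meas(Z)$ satisfies $\int h\dd\Theta\ge0$ for all $h\in\mathcal S$. Then there is a Markov kernel $(K_z)_{z\in Z}$ such that $\Theta_-=\int K_z\dd\Theta_+(z)$ and, for $\Theta_+$-a.e.\ $z$, $\int h\dd K_z\le h(z)$ for all $h\in\mathcal S$.
\end{lemma}

\begin{lemma}\label{lem:sep}
Let $\mathcal K\subset\Meas(\Gamma)$ be non-empty, convex, and weakly-$\ast$ compact. If $\max_{\Theta\in\mathcal K}\int h\dd\Theta\ge0$ for every $h\in\CC$, then $\mathcal K$ contains a sweeping measure.
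\end{lemma}

\begin{proof}
Let $\CC^*\subset\Meas(\Gamma)$ be the closed convex cone of measures that are non-negative on $\CC$. Suppose that $\mathcal K\cap\CC^*=\emptyset$. Strict separation yields $\phi\in C(\Gamma)$ that is non-negative on $\CC^*$ and satisfies $\max_{\mathcal K}\int\phi\dd\Theta<0$. By the bipolar theorem, $\phi$ is a uniform limit on $\Gamma$ of elements of $\CC$. Since $\mathcal K$ is bounded, this contradicts the hypothesis.

Now apply Lemma~\ref{lem:meyer} to some $\Theta\in\mathcal K\cap\CC^*$, and let $z=(x,y)$. The choice $h(x',y')=|x'-x|$ shows that $K_z=\delta_x\otimes K_{x,y}$. The choices $h(x',y')=(\hat x-x')\cdot p(x',y')$ with $\hat x\in\Omega_1$ then give \eqref{sweepb}.
\end{proof}

\section{First-Order Optimality Conditions}

In view of Lemma~\ref{lem:sep}, we have to realize every $h\in\CC$ by a family of feasible plans and to compute the derivative of the objective along it.

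\subsection{Feasible Variations and their Derivative}\label{sec:var}

Fix $h$ as in \eqref{defh}, and let $L\ge1$ be a Lipschitz constant of $h$. In this subsection, constants may depend on the $\xi_k$ and $\alpha_k$, but not on $t$. For small $t>0$, define
\begin{equation}\label{defvt}
v_t(y):=\min_{x\in A,\ 1\le k\le k_0}\big[c\big(x+t\xi_k(x),y\big)-u(x)+t\alpha_k(x)\big].
\end{equation}
Choose a Borel selection $(x_t(y),k_t(y))$ of minimizers and set
\[
T_t:=x_t+t\,\xi_{k_t}(x_t),\qquad \pi_t:=(T_t,\id)_\#\mu_2,\qquad \underline h(y):=\min_{x\in M(y)}h(x,y).
\]

\begin{lemma}\label{lem:var}
The plan $\pi_t$ is feasible for \eqref{BK} with second potential $v_t$, and $\nabla v_t=q(T_t,\cdot)$ a.e. For all $x\in A$ and $y\in\R^{d_2}$,
\begin{equation}\label{sandwich}
\begin{aligned}
S(x_t(y),y)+t\,h(x_t(y),y)-Ct^2&\le v_t(y)-v(y)\\
&\le S(x,y)+t\,h(x,y)+Ct^2 .
\end{aligned}
\end{equation}
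If $t\searrow0$ and $y_t\to y$, all limit points of $T_t(y_t)$ belong to $M(y)$. The quotients $(v_t-v)/t$ are uniformly bounded and converge to $\underline h$ at every point.
\end{lemma}

\begin{proof}
By admissibility, $T_t$ takes values in $\Omega_1$. By \eqref{defvt}, the function $c(T_t(y),\cdot)-v_t$ attains its minimum at $y$. This gives the formula for $\nabla v_t$. It also shows that $v_t$ and $u_t(x):=\min_{y\in Y}[c(x,y)-v_t(y)]$ are potentials of $\pi_t$.

The bracket in \eqref{defvt} equals
\[
v(y)+S(x,y)+t\big[\xi_k(x)\cdot p(x,y)+\alpha_k(x)\big]+O(t^2),
\]
uniformly in $x$, $y$, and $k$. This proves \eqref{sandwich}. Taking $x\in M(y)$ there, we find $|v_t-v|\le Ct$ and $S(x_t(y),y)\le Ct$. The second bound and the continuity of $S$ give the claim on limit points. Together with \eqref{sandwich} and $S\ge0$, that claim implies the convergence of the quotients.
\end{proof}

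The next estimate shows that $T_t$ can differ much from $T$ only where $m$ has much mass within a distance of order $t$.

\begin{lemma}\label{lem:point}
Let $R:=4L/\kappa$. For all $y\in Y$ and all small $t>0$,
\begin{equation}\label{point}
|T_t(y)-T(y)|\le C\,t^{1-d_2}\,m\big(B(y,Rt)\big).
\end{equation}
In particular, $W_1(\pi_t,\bar\pi)\le\|T_t-T\|_{L^1(\mu_2)}\le Ct$.
\end{lemma}

\begin{proof}
Fix $y\in Y$ and put $r:=Rt/2$. The function
\[
\phi(y'):=\tfrac\Lambda2|y'-y|^2+v(y)+q(T(y),y)\cdot(y'-y)-v(y')
\]
is convex and non-negative, vanishes at $y$, and satisfies $\Delta\phi=m$. Convexity gives $\phi(y')\le\nabla\phi(y')\cdot(y'-y)$ a.e. Integrating by parts, we obtain
\[
\int_{B(y,2r)}\phi\dd\lambda\le\int\tfrac12\big(4r^2-|y'-y|^2\big)_+\dd m(y')\le2r^2\,m\big(B(y,2r)\big).
\]
Since $\phi(y')$ is at most the mean of $\phi$ over $B(y',r)$, it follows that
\begin{equation}\label{phibound}
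\phi(y')\le C\,r^{2-d_2}\,m\big(B(y,2r)\big)\qquad\text{for }|y'-y|\le r.
\end{equation}

Write $x:=x_t(y)$ and $\delta:=|x-T(y)|$. Comparing with $T(y)$ in \eqref{sandwich}, we get $S(x,y)\le tL\delta+Ct^2$. By \eqref{twist}, the vector $w:=q(x,y)-q(T(y),y)$ satisfies $|w|\ge\kappa\delta$. Choose $y'$ with $|y'-y|=r$ and $w\cdot(y'-y)=-r|w|$. A Taylor expansion of $c(x,\cdot)$ yields
\[
0\le S(x,y')\le S(x,y)+w\cdot(y'-y)+\phi(y')\le (tL-r\kappa)\,\delta+Ct^2+\phi(y').
\]
As $r\kappa=2tL$, estimate \eqref{phibound} gives $\delta\le Ct+Ct^{1-d_2}m(B(y,Rt))$. Moreover, $|T_t(y)-x|\le Ct$. The terms $Ct$ can be absorbed because $m\ge\lambda$, which proves \eqref{point}. The $L^1$ bound follows from Fubini's theorem.
\end{proof}

Near $N$, the change of the map is of order one in a layer of width of order $t$, so it contributes to the derivative. To describe this layer, let $y\in N$ be as in Lemma~\ref{lem:struct}(ii) and consider
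\begin{equation}\label{layer}
\chi(z):=\min_{x\in M(y)}\big[z\,s(x)+h(x,y)\big],\qquad z\in\R .
\end{equation}
This function is concave and Lipschitz. At each point of differentiability, every minimizer satisfies $s(x)=\chi'(z)$. By \eqref{sinj}, the minimizer is then unique, and we call it $x_h(z)$. Also by \eqref{sinj},
\begin{equation}\label{far}
x_h(\pm z)=x^\pm\qquad\text{for }z>L/\kappa .
\end{equation}
We define
\[
j(y):=\sum_\pm f^\pm(y)\int_0^\infty E\big(x^\pm,x_h(\pm z),y\big)\dd z .
\]
This quantity does not depend on the orientation of $N$. By \eqref{excess}, \eqref{sinj}, and \eqref{far}, it satisfies $|j|\le C\ell$.

\begin{proposition}\label{prop:deriv}
The following limit exists:
\begin{equation}\label{deriv}
D(h):=\lim_{t\searrow0}\frac1t\int_\Omega g\dd(\pi_t-\bar\pi)=\int_Y\underline h\dd\sigma+\int_Nj\dd\HH .
\end{equation}
\end{proposition}

\begin{proof}
We apply \eqref{identity} to $\pi_t$. Lemma~\ref{lem:var} and dominated convergence give the first term in \eqref{deriv}. With $I_t(y):=f(y)E(T(y),T_t(y),y)$, extended by zero outside $Y$, it remains to prove
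\begin{equation}\label{goal}
\frac1t\int I_t\dd\lambda\to\int_Nj\dd\HH .
\end{equation}
Let $\varepsilon>0$. By Lemma~\ref{lem:struct} and inner regularity, there are finitely many disjoint compact sets $N_i\subset N$ with the following properties. Their union $N'$ satisfies $m(N\setminus N')<\varepsilon$. Each $N_i$ lies in a rotated graph of a Lipschitz $C^1$ function. At every point of $N_i$, Lemma~\ref{lem:struct}(ii) holds with $n$ normal to that graph.

\emph{Step 1: away from $N'$.} Let $N'_t:=\{y:\dist(y,N')<Rt\}$. For $y\notin N'_t$, the ball $B(y,Rt)$ does not meet $N'$. Hence \eqref{excess}, \eqref{point}, and Fubini's theorem give
\[
\frac1t\int_{Y\setminus N'_t}|I_t|\dd\lambda\le C\int_{\R^{d_2}\setminus N'}\omega_t\dd m,
\qquad
\omega_t(y'):=t^{-d_2}\int_{Y\cap B(y',Rt)}|T_t-T|\dd\lambda .
\]
The functions $\omega_t$ are uniformly bounded and supported in a fixed bounded set. They tend to zero at each $y'\notin N$. For $y'\notin Y$ this is obvious. For $y'\in Y\setminus N$, both $T(y)$ and $T_t(y)$ tend to the only element of $M(y')$ as $y\to y'$ and $t\searrow0$. By Fatou's lemma,
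\begin{equation}\label{step1}
\limsup_{t\searrow0}\frac1t\int_{Y\setminus N'_t}|I_t|\dd\lambda\le C\,m(N\setminus N')\le C\varepsilon,
\end{equation}
where $C$ does not depend on $N'$.

\emph{Step 2: near $N_i$.} Choose orthogonal coordinates such that $N_i=\{y_\eta:\eta\in Z\}$. Here $y_\eta:=(\eta,\varphi(\eta))$, the set $Z\subset\R^{d_2-1}$ is compact, and $\varphi$ is the function describing the graph. Let $\tau$ be the last coordinate vector. For this step only, orient $N_i$ so that $n\cdot\tau>0$. Put $R':=R(1+\operatorname{Lip}\varphi)$ and
\[
V_t^i:=\{y_\eta+tz\tau:\ \eta\in Z,\ |z|<R'\}.
\]
A point within distance $Rt$ of $N_i$ has the form $y_\eta+tz\tau$ with $\dist(\eta,Z)<Rt$ and $|z|<R'$. Since $Z$ is compact, those of these points that lie outside $V^i_t$ form a set of measure $o(t)$. Furthermore,
\begin{equation}\label{strip}
\frac1t\int_{V_t^i}I_t\dd\lambda=\int_Z\int_{-R'}^{R'}I_t(y_\eta+tz\tau)\dd z\dd\eta .
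\end{equation}

Fix $y\in N_i$ and $z$, and put $y_t:=y+tz\tau$ and $\hat x_t:=x_t(y_t)$. Use \eqref{sandwich} at $y_t$ with any $x\in M(y)$, expand $c$ around $y$, and recall $S(\hat x_t,y)\ge0=S(x,y)$. After division by $t$, this gives
\[
z\,q(\hat x_t,y)\cdot\tau+h(\hat x_t,y)\le z\,q(x,y)\cdot\tau+h(x,y)+O(t).
\]
The limit points of $\hat x_t$ lie in $M(y)$. On this set, $q(\cdot,y)\cdot\tau$ and $(n\cdot\tau)s$ differ by a constant. Therefore
\[
T_t(y+tz\tau)\to x_h\big((n\cdot\tau)z\big)
\]
for all but countably many $z$. By \eqref{Tblow}, $T(y+tz\tau)\to x^\pm$ for $\pm z>0$.

The traces of a $BV$ function on a Lipschitz graph are attained in $L^1$ along vertical translates of the graph. Thus $f(y_\eta\pm tz\tau)\to f^\pm(y_\eta)$ in $L^1(Z\times(0,R'))$. Since $E$ is bounded and continuous, we may pass to the limit in \eqref{strip}. We have $(n\cdot\tau)R'\ge R>L/\kappa$, so by \eqref{far} the substitution $z\mapsto(n\cdot\tau)z$ identifies the limit as
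\[
\int_Z\frac{j(y_\eta)}{n(y_\eta)\cdot\tau}\dd\eta=\int_{N_i}j\dd\HH .
\]

\emph{Step 3: conclusion.} For small $t$, the sets $V_t^i$ are disjoint and cover $N'_t$ up to a set of measure $o(t)$. The functions $I_t$ are uniformly bounded, and
\[
\int_{N\setminus N'}|j|\dd\HH\le C\,m(N\setminus N')\le C\varepsilon .
\]
By \eqref{step1} and Step~2, the two sides of \eqref{goal} therefore differ by at most $C\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, \eqref{goal} follows.
\end{proof}

\subsection{Strong Stationarity of Local Minimizers}\label{sec:main}

The derivative $D(h)$ is in general nonlinear in $h$. We now bound it by the support function of an explicit set of measures. For $\HH$-a.e.\ $y\in N$, define
\[
G^\pm:=\sup_{x\in M(y)\setminus\{x^\pm\}}\frac{g(x,y)-g(x^\pm,y)}{|q(x,y)-q(x^\pm,y)|}
\]
and
\[
e^\pm:=G^\pm\mp a^\pm\cdot n,\qquad b:=f^+G^++f^-G^- .
\]
These functions are measurable, since the suprema can be taken over a countable dense family of Borel selections of $M$. For $x\in M(y)$, we have $q(x,y)-q(x^\pm,y)=\pm|s(x)-s(x^\pm)|\,n$. Hence
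\begin{equation}\label{epm}
e^\pm=\sup_{x\in M(y)\setminus\{x^\pm\}}\frac{E(x^\pm,x,y)}{|s(x)-s(x^\pm)|},
\end{equation}
and $|e^\pm|\le C\ell$ by \eqref{excess} and \eqref{sinj}. Moreover, \eqref{sigmaN} becomes
\begin{equation}\label{sigmaN2}
\sigma|_N=(f^+e^++f^-e^--b)\,\HH|_N .
\end{equation}
In particular, $e^\pm$ and $b$ are $\HH$-integrable on $N$.

\begin{definition}
The set $\Adj$ of \emph{adjoint measures} consists of all $\Sigma=\Sigma_0-\zeta$, where
\begin{equation}\label{Sigma0}
\begin{aligned}
\Sigma_0:={}&(T,\id)_\#\big(\sigma|_{Y\setminus N}\big)+\sum_\pm(x^\pm,\id)_\#\big(f^\pm e^\pm\,\HH|_N\big)\\
&+(x^+,\id)_\#\big(b_-\,\HH|_N\big)
\end{aligned}
\end{equation}
and $\zeta\in\Meas(\Gamma)$ is non-negative with ${P_2}_\#\zeta=b_+\,\HH|_N$.
\end{definition}

The set $\Adj$ is non-empty, convex, and weakly-$\ast$ compact. If $f^+=f^-$ and $M(y)=\{x^+,x^-\}$, then $b(y)=0$. When this is the case $\HH$-a.e.\ on $N$, there is only one adjoint measure.

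\begin{lemma}\label{lem:adj}
For every $h\in\CC$,
\begin{equation}\label{support}
D(h)\le\max_{\Sigma\in\Adj}\int_\Gamma h\dd\Sigma .
\end{equation}
Every $\Sigma\in\Adj$ satisfies ${P_2}_\#\Sigma=\sigma$ and is non-positive on $\Gamma\setminus\supp\bar\pi$.
\end{lemma}

\begin{proof}
The function $\chi$ from \eqref{layer} satisfies $\chi(0)=\underline h$ and $\chi'=s(x_h)$ a.e. By \eqref{far}, $\chi(\pm z)=\pm z\,s(x^\pm)+h(x^\pm,y)$ for large $z$. Integrating $\chi'$ therefore gives
\[
\int_0^\infty\big|s(x_h(\pm z))-s(x^\pm)\big|\dd z=h(x^\pm,y)-\underline h(y).
\]
With \eqref{epm}, we obtain $j\le\sum_\pm f^\pm e^\pm\,(h(x^\pm,\cdot)-\underline h)$. Inserting this and \eqref{sigmaN2} into \eqref{deriv} yields
\begin{align*}
D(h)&\le\int_{Y\setminus N}h(T,\cdot)\dd\sigma+\int_N\Big(\sum_\pm f^\pm e^\pm h(x^\pm,\cdot)-b\,\underline h\Big)\dd\HH\\
&\le\int_\Gamma h\dd\Sigma_0-\int_Nb_+\,\underline h\dd\HH ,
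\end{align*}
where the second step uses $b_-\underline h\le b_-h(x^+,\cdot)$. Let $\hat x(y)$ be a Borel selection of minimizers of $h(\cdot,y)$ on $M(y)$. For $\zeta=(\hat x,\id)_\#(b_+\HH|_N)$, the last expression equals $\int h\dd(\Sigma_0-\zeta)$. This proves \eqref{support}.

The identity ${P_2}_\#\Sigma=\sigma$ follows from \eqref{sigmaN2}. For the sign condition, it suffices to show that $\Sigma_0$ is concentrated on $\supp\bar\pi$. Since $P_2(\supp\bar\pi)=Y$ and $\supp\bar\pi\subset\Gamma$, we have $(T(y),y)\in\supp\bar\pi$ for all $y\in Y\setminus N$. Now let $y\in N$ and $f^\pm(y)>0$. On most of a small half-ball at $y$ on the corresponding side, $f$ is positive and $T$ is close to $x^\pm$. Hence $(x^\pm,y)\in\supp\bar\pi$. Finally, $b\neq0$ implies $f^+>0$ by our choice of orientation. This covers all terms in \eqref{Sigma0}.
\end{proof}

We call $\bar\pi$ \emph{strongly stationary} if there is $\Sigma\in\Meas(\Gamma)$ such that
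\begin{subequations}\label{KKT}
\begin{gather}
{P_2}_\#\Sigma=-\Div\big(f\,a(T,\cdot)\big)\quad\text{in }\R^{d_2},\label{KKTa}\\
\Sigma\le0\quad\text{on }\Gamma\setminus\supp\bar\pi,\label{KKTb}\\
\Sigma\text{ is sweeping}.\label{KKTc}
\end{gather}
\end{subequations}
Our main result now reads as follows.

\begin{theorem}\label{thm:main}
Under the standing assumptions, every local minimizer $\bar\pi$ of \eqref{BK} is strongly stationary. More precisely, for every pair of potentials of $\bar\pi$ and every Lipschitz solution $a$ of \eqref{grad}, system \eqref{KKT} has a solution $\Sigma\in\Adj$.
\end{theorem}

\begin{proof}
Let $h\in\CC$. By Lemmas~\ref{lem:var} and~\ref{lem:point}, the plans $\pi_t$ are feasible and satisfy $W_1(\pi_t,\bar\pi)\le Ct$. Local minimality, \eqref{diff}, Proposition~\ref{prop:deriv}, and \eqref{support} give
\[
0\le\lim_{t\searrow0}\frac{\JJ(\pi_t)-\JJ(\bar\pi)}t=D(h)\le\max_{\Sigma\in\Adj}\int_\Gamma h\dd\Sigma .
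\]
By Lemma~\ref{lem:sep}, $\Adj$ contains a sweeping measure. By Lemma~\ref{lem:adj}, this measure satisfies \eqref{KKTa} and \eqref{KKTb}.
\end{proof}

\subsection{Sufficiency of the Optimality System}\label{sec:suff}

We derived \eqref{KKT} from special variations, but it controls all feasible competitors. For global optimality, we need the following additional hypothesis on the cost.
\begin{enumerate}[label=\textup{(C)}]
\item For all $x,\tilde x\in\Omega_1$ and $y\in Y$, there is a vector $\xi$ in the tangent cone of $\Omega_1$ at $x$ such that $\varrho:=c(\tilde x,\cdot)-c(x,\cdot)$ satisfies
\[
\varrho(y')-\varrho(y)\le\xi\cdot\big(p(x,y')-p(x,y)\big)\qquad\forall\,y'\in Y .
\]
\end{enumerate}
Bilinear and quadratic costs satisfy (C) with $\xi=\tilde x-x$. More generally, (C) holds under the hypotheses (B0)--(B3) of \cite{FKM}, that is, for bi-twisted costs of non-negative cross-curvature on bi-convex domains. In that setting, $\varrho$ is a concave function of $p(x,\cdot)$, and its gradient is the initial velocity of the $c$-segment from $x$ to $\tilde x$.

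\begin{lemma}\label{lem:comp}
Let $\Theta\in\Meas(\Gamma)$ be sweeping. Let $\tilde\pi$ be feasible for \eqref{BK}, with potentials $(\tilde u,\tilde v)$ and minimizer sets $\tilde M(y)$. Then
\[
\int_Y(\tilde v-v)\dd({P_2}_\#\Theta)\ge-C\int_\Gamma\dist\big(x,\tilde M(y)\big)^2\dd\Theta_+(x,y),
\]
where $C$ depends only on $c$. Under \textup{(C)}, the left-hand side is non-negative.
\end{lemma}

\begin{proof}
Put $w:=\tilde v-v$. By \eqref{sweepa}, the left-hand side equals
\begin{equation}\label{repr}
-\int_\Gamma\int_{\Gamma_x}\big(w(y')-w(y)\big)\dd K_{x,y}(y')\dd\Theta_+(x,y).
\end{equation}
Let $(x,y)\in\Gamma$, and let $\tilde x$ be a point of $\tilde M(y)$ nearest to $x$. We have $\tilde v\le c(\tilde x,\cdot)-\tilde u(\tilde x)$ with equality at $y$, and $v=c(x,\cdot)-u(x)$ on $\Gamma_x$. With $\varrho$ as in (C), it follows for $y'\in\Gamma_x$ that
\[
w(y')-w(y)\le\varrho(y')-\varrho(y)\le(\tilde x-x)\cdot\big(p(x,y')-p(x,y)\big)+C|\tilde x-x|^2 .
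\]
By \eqref{sweepb}, the first term on the right has non-positive mean with respect to $K_{x,y}$. In view of \eqref{repr}, this proves the first claim. Under (C), the same argument applies with $\xi$ in place of $\tilde x-x$ and without the quadratic term.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $\bar\pi$ be strongly stationary.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $C>0$ such that every feasible plan $\tilde\pi=(\tilde T,\id)_\#\mu_2$ satisfies
\[
\int_\Omega g\dd(\tilde\pi-\bar\pi)\ge-C\,\|\tilde T-T\|_{L^\infty(\mu_2)}^2 .
\]
\item If \textup{(C)} holds, $E\ge0$, and $\JJ$ is convex on $\Prob(\Omega)$, then $\bar\pi$ is a global minimizer of \eqref{BK}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon:=\|\tilde T-T\|_{L^\infty(\mu_2)}$. Every $(x,y)\in\supp\bar\pi$ is a limit of points $(T(y_k),y_k)$ with $|\tilde T(y_k)-T(y_k)|\le\varepsilon$ and $\tilde T(y_k)\in\tilde M(y_k)$. As $\tilde M$ has a closed graph, $\dist(x,\tilde M(y))\le\varepsilon$. By \eqref{KKTb}, this holds $\Sigma_+$-a.e. Assertion (i) now follows from \eqref{identity}, \eqref{KKTa}, Lemma~\ref{lem:comp}, and \eqref{excess}.

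Under the hypotheses of (ii), both terms on the right of \eqref{identity} are non-negative. Convexity and \eqref{diff} give $\JJ(\tilde\pi)-\JJ(\bar\pi)\ge\int g\dd(\tilde\pi-\bar\pi)\ge0$.
\end{proof}

\begin{remark}
Call $\bar\pi$ \emph{B-stationary in $L^r$} if $\liminf_{t\searrow0}t^{-1}\int g\dd(\pi_t-\bar\pi)\ge0$ for every family of feasible plans whose maps are within $O(t)$ of $T$ in $L^r(\mu_2)$. The two preceding theorems and their proofs show
\[
\text{B-stationary in }L^1\ \Longrightarrow\ \text{strongly stationary}\ \Longrightarrow\ \text{B-stationary in }L^\infty .
\]
If $v$ is $C^{1,1}$ near $Y$, then \eqref{point} gives $|T_t-T|\le Ct$, and the second implication is an equivalence.
\end{remark}

\subsection{Two Applications}\label{sec:appl}

\subsubsection{Structure of Identified Marginals}

Suppose that $\mu_1$ is to be identified from an observed smooth assignment $T^{\mathrm d}$ by minimizing
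\[
\JJ(\pi)=\frac12\int_\Omega\big|q(x,y)-q(T^{\mathrm d}(y),y)\big|^2\dd\pi .
\]
For the quadratic cost, this is a least squares fit of $T$ to $T^{\mathrm d}$. More generally, we assume that
\begin{equation}\label{lagr}
g(x,y)=F\big(y,q(x,y)\big),\qquad F\in C^2(\R^{d_2}\times\R^{d_2}),\quad D^2_{qq}F\ge\theta I,\quad\theta>0 .
\end{equation}
For screening problems of this type with non-negative cross-curvature, McCann, Rankin, and Zhang \cite{MRZ} proved that $T$ is locally Lipschitz, extending unpublished work of Caffarelli and Lions. For an arbitrary cost, we obtain a Lipschitz bound on average over the fibers of $T$. To state it, set $x^\pm:=T$ on $Y\setminus N$.

\begin{corollary}\label{cor:ident}
Let $\bar\pi$ be a local minimizer of \eqref{BK}. Assume \eqref{lagr}, and let $f$ be Lipschitz on $\R^{d_2}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $C>0$ such that, for every Borel set $U\subset\Omega_1$,
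\[
\int_{\{x^+\in U\}\cup\{x^-\in U\}}f\dd|DT|\le C\int_{T^{-1}(U)}\big(f+|\nabla f|\big)\dd\lambda .
\]
\item Suppose in addition that $p(x,\cdot)$ is injective on $Y$ for each $x\in\Omega_1$. If $\bar\mu_1$ gives no mass to Lipschitz hypersurfaces, then $v$ minimizes $\int F(y,\nabla w)\dd\mu_2$ among \emph{all} Lipschitz functions $w$, and $T$ is locally Lipschitz in $\{f>0\}$.
\end{enumerate}
\end{corollary}

Thus, in the setting of (ii), the identified marginal has a singular part unless its potential already solves the unconstrained problem. This is so no matter how smooth the data are.

\begin{proof}
We choose $a=\nabla_qF(y,q(x,y))$. On $N$, the convexity of $F$ along the segment containing $q(M(y),y)$ shows that the supremum defining $G^\pm$ is attained at $x^\mp$. Hence $G^+=-G^-$. Since $f^+=f^-$, we get $b=0$, and moreover
\[
e^\pm=E(x^\pm,x^\mp,y)/\ell\ge\theta\ell/2 .
\]
On $Y\setminus N$, the chain rule in $BV$ \cite[Theorem~3.96]{AFP} and $D^2v=\Lambda I\lambda-D^2\psi$ give
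\[
\sigma\ge f\,D^2_{qq}F:D^2\psi-C(f+|\nabla f|)\lambda\ge\theta fm-C(f+|\nabla f|)\lambda .
\]
The multiplier $\Sigma=\Sigma_0$ from Theorem~\ref{thm:main} therefore satisfies
\begin{equation}\label{lower}
\Sigma\ge\frac\theta2\sum_\pm(x^\pm,\id)_\#(fm)-C\,(T,\id)_\#\big((f+|\nabla f|)\lambda\big).
\end{equation}
Since $\Sigma(U\times Y)=0$ and $|DT|\le Cm$, this proves (i).

For (ii), let $U$ be the Borel set of all $x$ for which $\Gamma_x$ has more than one element. By the injectivity of $p(x,\cdot)$, the semiconcave function $x\mapsto\min_{y\in Y}[c(x,y)-v(y)]$ is not differentiable at any point of $U$. Hence $U$ is covered by countably many Lipschitz hypersurfaces \cite{Zaj}, and $\bar\mu_1(U)=0$. It follows that $f$, and then also $\nabla f$, vanishes a.e.\ on $T^{-1}(U)$. By \eqref{lower}, $\Sigma$ is non-negative on $U\times Y$. As its total mass there is zero, it vanishes on this set.

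For $x\notin U$, we have $K_{x,y}=\delta_y$. So \eqref{sweepa} gives $\Sigma_+=\Sigma_-$ outside $U\times Y$, and altogether $\Sigma=0$. By \eqref{KKTa}, $\Div(f\nabla_qF(y,\nabla v))=0$, and the minimality of $v$ follows from convexity. Finally, \eqref{lower} yields $\theta fm\le C(f+|\nabla f|)\lambda$, so that $DT$ is locally bounded in $\{f>0\}$.
\end{proof}

\subsubsection{Multidimensional Screening}

A seller offers products $x\in\Omega_1$ at prices $-u(x)$ and has the production cost $\gamma\in C^{1,1}_{\mathrm{loc}}(\R^{d_1})$. The buyers' types $y$ are distributed according to $\mu_2$. A buyer of type $y$ values the product $x$ at $-c(x,y)$, and must obtain at least the utility $-v_0(y)$, where $v_0\in C(Y)$. With $g:=c+\gamma$, maximizing the profit amounts to
\begin{equation}\tag{PA}\label{PA}
\left\{\quad
\begin{aligned}
\min_{\pi,u,v}\quad&\int_\Omega g\dd\pi-\int_Yv\dd\mu_2\\
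\text{s.t.}\quad&\pi\text{ is feasible for \eqref{BK} with potentials }(u,v),\quad v\le v_0\text{ on }Y .
\end{aligned}\right.
\end{equation}

\begin{corollary}\label{cor:PA}
Let $(\bar\pi,u,v)$ solve \eqref{PA}, and put
\[
Z:=\{(x,y)\in\supp\bar\pi: v(y)=v_0(y)\}.
\]
Then there are $\Sigma\in\Adj$ and $\vartheta\in\Prob(Z)$ such that $\Sigma-\bar\pi+\vartheta$ is sweeping. Conversely, if \textup{(C)} holds and $E\ge0$, every feasible triple with this property solves \eqref{PA}.
\end{corollary}

\begin{proof}
The compact set $Z$ is non-empty, since otherwise a positive constant could be added to $v$ and subtracted from $u$. Let $h\in\CC$ and $\rho_t:=\max_Y(v_t-v_0)$. Then $(\pi_t,u_t+\rho_t,v_t-\rho_t)$ is feasible for \eqref{PA}. Choose $(\hat x_t,y_t)\in\supp\bar\pi$ such that the maximum is attained at $y_t$. Since $v_t\to v$ uniformly, all limit points of $(\hat x_t,y_t)$ lie in $Z$. By \eqref{sandwich} and $v\le v_0$, we have $\rho_t\le t\,h(\hat x_t,y_t)+Ct^2$. Optimality, Lemma~\ref{lem:var}, and Proposition~\ref{prop:deriv} thus give
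\[
0\le D(h)-\int_\Gamma h\dd\bar\pi+\max_Zh .
\]
In view of \eqref{support}, Lemma~\ref{lem:sep} applies to $\mathcal K=\Adj-\bar\pi+\Prob(Z)$. This proves the first claim.

For the converse, let $(\tilde\pi,\tilde u,\tilde v)$ be feasible. By \eqref{identity}, $E\ge0$, and Lemma~\ref{lem:comp},
\begin{align*}
\int_\Omega g\dd(\tilde\pi-\bar\pi)-\int_Y(\tilde v-v)\dd\mu_2
&\ge\int_Y(\tilde v-v)\dd(\sigma-\mu_2)\\
&\ge-\int_Y(\tilde v-v)\dd({P_2}_\#\vartheta)\ge0,
\end{align*}
because $\tilde v\le v_0=v$ on $P_2(Z)$.
\end{proof}

For $c(x,y)=-x\cdot y$, we have $p(x,y)=-y$, and the kernels in \eqref{sweep} are mean-preserving spreads among the buyers of one product. This is the sweeping condition of \cite{RC}. Corollary~\ref{cor:PA} shows that it remains necessary for general preferences, provided the mean is taken of the marginal valuation $-\nabla_xc(x,\cdot)$. The curvature hypothesis of \cite{FKM} enters only in the converse.

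\end{document}
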